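# Robust Linear Markov Games with Well-Conditioned Features: A Sharp Bound on the Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear function approximation is meant to describe many state-action pairs with few parameters. For online distributionally robust Markov games, the analysis of Zheng and Lin (2025) gives regret proportional to $d/\sqrt c$. Here $d$ is the feature dimension, and $c$ is an assumed lower bound on the smallest Gram eigenvalue of every linearly independent $d$-tuple of features. We ask how many distinct features such a map can have, and prove that the answer is at most $d/\sqrt c$. Equality holds only for one-hot features, and the bound is tight within a factor of 5 for all $d$ and $c$. The dimension factor in the regret guarantee is therefore never smaller than the size of a lookup table. We also give a regret lower bound, valid for all algorithms, that grows with the number of features. The method extends to arbitrary real matrices. A matrix of rank $d$ with Dikin–Stewart–Todd condition number $\bar\chi$ has at most $1.17\,d\,\bar\chi^{2/3}$ pairwise non-parallel columns, and both exponents are optimal.

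## 1 Introduction

Distributionally robust Markov games model agents who train in a simulator and are then deployed under perturbed dynamics. On large state spaces, it is common to assume that the dynamics are linear in a known $d$-dimensional feature map. One then seeks guarantees that depend on $d$ instead of the number of states.

**Robustness requires an exploration condition.** The usual robust Bellman update treats each feature coordinate separately. Zheng and Lin (2025, Theorem 5.2) show that the resulting exploration bonuses can sum to $\Omega(K)$ over $K$ episodes. Their Corollary 5.3 recovers $\sqrt K$ regret under further hypotheses. The quantitative one concerns only the feature map: every linearly independent $d$-tuple of features must have Gram matrix at least $cI$.

**The reach of this condition is unclear.** The condition is attractive because it involves neither the policy nor the unknown dynamics. One-hot features satisfy it with $c=1$, but they compress nothing. A packing argument leaves room for exponentially many features, and a map with that many would make the guarantee far stronger than a tabular one. This leads to our question:

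> *How many distinct features can a uniformly well-conditioned feature map have, and can any such map improve on the one-hot encoding?*

**Main contributions.**

- We show that there are at most $d/\sqrt c$ features and that they split into $\lceil 1/\sqrt c\rceil$ linearly independent sets (Theorem 5.1). The count is tight up to a constant (Theorem 5.2). Since $d/\sqrt c$ is exactly the factor in the regret guarantee, the one-hot encoding minimizes that guarantee.
- We show that the number of features also constrains what any algorithm can do. Every spanning set of $N$ features with nonzero entries at least $\eta$ contains a basis on which robust regret is $\Omega(\eta\min\{K,N\sqrt K/d\})$ (Theorem 4.5).
- We determine the column number of real matrices with bounded $\bar\chi$ to be $\Theta(d\bar\chi^{2/3})$. Under the $\delta$-distance property we obtain the bound $O(d^{3/2}/\delta)$ (Theorem 5.4).

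## 2 Related work

### 2.1 Robust linear MDPs and Markov games

Linear MDPs are analyzed by Jin et al. (2020), and their $d$-rectangular robust version by Ma et al. (2022). The online bounds of Liu and Xu (2024) and Liu, Wang and Xu (2024) assume that every policy has a well-conditioned feature covariance. Zheng and Lin (2025) propose the condition on tuples as an alternative. Later work on robust games with function approximation includes Gai and Shi (2026), Ghosh, Atia and Wang (2026), and Zhou and Wei (2026). We know of no study of which feature maps satisfy the condition on tuples.

### 2.2 Column numbers of well-conditioned matrices

Heller (1957) showed that a totally unimodular matrix of rank $d$ has at most $\binom{d+1}{2}$ non-parallel columns. For $\Delta$-modular integer matrices, Averkov and Schymura (2022) proved the bound $O(d^4\Delta)$, which Pribytkova et al. (2026) improved to $O(d^2\Delta)$.

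The closest work is by Dadush et al. (2025). They raise the question for real matrices under three condition measures: the circuit imbalance $\kappa$, the number $\bar\chi$, and the $\delta$-distance. They prove the bound $\pi d^4\kappa$ for $d\ge4$, and it transfers to the other two measures. Kroeker and Lund (2026, Corollary 5.7) derive further bounds in terms of $\kappa$ from matroid density. No bound that passes through $\kappa$ can be subquadratic in $d$ or sublinear in the condition number (Appendix A), so none implies ours.

### 2.3 Surface area of polyhedral cones

Bonifas et al. (2014) bound the diameter of a polyhedron by comparing the surface area and volume of its normal cones. Dadush and Hähnle (2016) develop this approach for cones containing a large ball, using an exponential density. We borrow the comparison from these papers. Combined with Lemma 4.1, the Dadush–Hähnle diameter bound for the zonotope generated by the features would give $d^{3/2}/\sqrt c$ up to logarithms. We reach the sharp bound by computing the total boundary measure directly, under a density suited to the simplex. Lemma 4.3 is a special case of a theorem of Proschan (1965), and we include a short proof.

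**Notation.** Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\Delta_d$ is the probability simplex with vertices $e_1,\dots,e_d$. Unmarked norms are Euclidean or spectral. We identify a tuple of vectors with the matrix having them as columns. The smallest singular value is $s_{\min}$, and $\operatorname{sgn}$ acts coordinatewise.

## 3 Preliminaries

### 3.1 Robust linear Markov games

There are $n$ players, a horizon $H$, and a known map $\phi:\mathcal S\times\mathcal A\to\Delta_d$. Rewards $r_{i,h}\in[0,1]$ are known and linear in $\phi$. The nominal kernel is $P_h(\cdot\mid s,a)=\sum_j\phi_j(s,a)\mu_{h,j}$, where the $\mu_{h,j}$ are unknown probability measures. Player $i$ has uncertainty level $\sigma_i$ and evaluates a joint policy $\pi$ by

$$Q^\pi_{i,h}(s,a)=r_{i,h}(s,a)+\sum_{j}\phi_j(s,a)\inf_{\mu:\,D_{\rm TV}(\mu,\mu_{h,j})\le\sigma_i}\mathbb E_\mu V^\pi_{i,h+1},$$

where $V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{i,h}(s,a)$ and $V^\pi_{i,H+1}=0$. A *fail state* is an absorbing state with zero reward. The learner interacts with the nominal kernel and incurs

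$$\operatorname{Regret}(K)=\max_{i}\sum_{k=1}^K\Big[\max_{\pi_i'}V_{i,1}^{\pi_i'\times\pi^k_{-i}}(s_1^k)-V_{i,1}^{\pi^k}(s_1^k)\Big].$$

### 3.2 Well-conditioned feature sets

Let $\Phi=\phi(\mathcal S\times\mathcal A)$ be the set of distinct features. The following is the second hypothesis of Zheng and Lin's Corollary 5.3. We add that $\Phi$ spans, because the hypothesis is otherwise vacuous.

**Definition 3.1.** Let $c>0$. A set $\Phi\subseteq\Delta_d$ is *$c$-conditioned* if it spans $\mathbb R^d$ and every basis $B\subseteq\Phi$ satisfies $BB^\top\succeq cI$.

Taking traces shows that $c\le1$. Zheng and Lin group the episodes into blocks of length $d$ and apply the hypothesis to each block. Their statement suppresses $c$ and $n$. With these restored, the bound at the end of their proof is

$$\tilde O\Big(\frac{d}{\sqrt c}\cdot\sqrt n\,H\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}\sqrt K\Big).\tag{1}$$

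We use (1) only for comparison. None of our proofs depends on it.

## 4 Ill-conditioned bases in large feature sets

### 4.1 Counting hyperplanes by their area

Let $v_1,\dots,v_N\in\mathbb R^d$ be nonzero and pairwise non-parallel, with span $W$ of dimension $r$. The hyperplanes $v_k^\perp$ cut $\mathbb R^d$ into open cones, called *chambers*. On a chamber $C$, each $\langle v_k,\cdot\rangle$ has a constant sign $\xi_k^C$.

Each hyperplane contributes a fixed amount of boundary area to the chambers. Good conditioning makes every chamber wide, and a wide chamber has little boundary relative to its volume. The next three lemmas make this precise. They are proved in Appendix C.

**Lemma 4.1 (A basis for each chamber).** *For every chamber $C$ there is $u_C\in W$ such that $\xi^C_k\langle v_k,u_C\rangle\ge1$ for all $k$, with equality for $r$ linearly independent vectors $v_k$.*

Fix such a vector for each chamber, and write $u(x)=u_C$ for $x\in C$. The $r$ tight vectors form a matrix $B_C$ with $B_C^\top u_C\in\{\pm1\}^r$. Since $u_C$ lies in the column space of $B_C$,

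$$\|u_C\|\le\sqrt r\,/\,s_{\min}(B_C).\tag{2}$$

**Lemma 4.2 (Flux inequality).** *Let $X$ have density $p=e^{-\psi}$, either the standard Gaussian density or the Laplace density $2^{-d}e^{-\|x\|_1}$. Let $f_k$ be the continuous density of $\langle v_k,X\rangle$. Then*

$$2\sum_{k=1}^Nf_k(0)\le\mathbb E\langle u(X),\nabla\psi(X)\rangle .$$

**Lemma 4.3 (Laplace averages).** *If $X$ has the Laplace density and $v\in\Delta_d$, then the density of $\langle v,X\rangle$ at zero is at least $1/2$.*

Distinct points of the simplex are never parallel, and the Laplace density has $\nabla\psi=\operatorname{sgn}$ almost everywhere. The lemmas therefore give the following.

**Proposition 4.4.** *For distinct $v_1,\dots,v_N\in\Delta_d$ and $X$ with the Laplace density,*

$$N\le\mathbb E\langle u(X),\operatorname{sgn}X\rangle.\tag{3}$$

*In particular, if these vectors span $\mathbb R^d$, there are a basis $B$ among them and a vector $u$ such that $B^\top u\in\{\pm1\}^d$ and $\|u\|_1\ge N$.*

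### 4.2 Hardness of robust learning

The vector $u$ gives a large change of the factors $\mu_{h,j}$ that is barely visible in transitions sampled from $B$. Robust values depend on the individual factors, so they do change.

**Theorem 4.5 (Regret lower bound for every feature set).** *Let $\Phi\subseteq\Delta_d$ span $\mathbb R^d$ and have at least $N\ge d$ elements, with all nonzero entries at least $\eta>0$. Then $\Phi$ contains a basis $B$ with the following property. For each $K$ there are two one-player robust linear games, with $H=2$, $\sigma=1/2$, a fail state, and the same features and rewards, such that:*

- *the features are the elements of $B$ and two one-hot vectors on two extra coordinates;*
- *every element of $B$ can be played at the initial state;*
- *every algorithm satisfies, in one of the two games,*

$$\mathbb E[\operatorname{Regret}(K)]\ge\frac{\eta}{52}\min\Big\{K,\frac Nd\sqrt K\Big\}.$$

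*This remains true if, after each episode, the learner receives one free first-step transition from an action of its choice.*

The proof is in Appendix B.1. The free samples let the learner observe a full basis in every $d$ episodes, which is the exploration that the block argument behind (1) uses. Even so, a bound of order $d\sqrt K$ over all such games is impossible once $\eta N\gg d^2$. With $\sigma=0$, the same games are bandits with $d+1$ arms, for which regret $\tilde O(\sqrt{dK})$ is achievable. Adding players who have a single action extends the theorem to every $n$.

## 5 Theoretical results

The proofs for this section are in Appendix B.

**Theorem 5.1 (Number of features).** *Let $\Phi\subseteq\Delta_d$ be $c$-conditioned.*

1. *Every $F\subseteq\Phi$ satisfies $|F|\le\operatorname{rank}(F)/\sqrt c$. In particular,*
$$|\Phi|\le d/\sqrt c .$$
2. *Equality $|\Phi|=d/\sqrt c$ holds if and only if $\Phi=\{e_1,\dots,e_d\}$ and $c=1$.*
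3. *$\Phi$ is a union of at most $\lceil1/\sqrt c\rceil$ linearly independent sets.*

**Theorem 5.2 (Matching construction).** *For every $d\ge2$ and $c\in(0,1]$, there is a $c$-conditioned subset of $\Delta_d$ with at least $d/(5\sqrt c)$ elements.*

**The one-hot encoding minimizes the guarantee.** Suppose that a game has $N$ distinct features. Giving each one its own coordinate represents the same nominal game with dimension $N$ and $c=1$, so the first factor in (1) becomes $N$. By Theorem 5.1, this factor is strictly larger for every other simplex feature map with $N$ values. This is a comparison of guarantees, since re-encoding also changes the $d$-rectangular uncertainty set.

**Continuous features.** Corollary 5.3 of Zheng and Lin also requires that $\phi$ map no spanning subset of $\mathcal S\times\mathcal A\subseteq\mathbb R^m$ into a proper subspace. If $\mathcal S\times\mathcal A$ has positive Lebesgue measure, this is incompatible with Definition 3.1. One of the finitely many level sets of $\phi$ is not null, so it spans $\mathbb R^m$, yet it is mapped to a single vector. Asking for good conditioning only on average does not restore a constant $c$ either.

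**Proposition 5.3.** *If $\phi^1,\dots,\phi^d$ are i.i.d. from any law on $\Delta_d$, then*
$$\mathbb E\,\lambda_{\min}\Big(\sum_k\phi^k(\phi^k)^\top\Big)\le\frac2{d+1}.$$

For independent episodes under a fixed policy, replacing $c$ by its average thus makes the first factor in (1) at least $d^{3/2}/\sqrt2$. These observations do not concern the instance-dependent Theorem 5.1 of Zheng and Lin, or guarantees based on covariance assumptions.

**Beyond the simplex.** Let $A=(a_1,\dots,a_N)\in\mathbb R^{d\times N}$ have rank $d$, and let $B$ range over its column bases. Define

$$s_A=\min_Bs_{\min}(B),\qquad\bar\chi_A=\max_B\|B^{-1}A\|,\qquad\delta_A=\min_{B,\ b\in B}\frac{\operatorname{dist}(b,\operatorname{span}(B\setminus b))}{\|b\|}.$$

The second quantity is the Dikin–Stewart–Todd condition number (see Todd, Tunçel and Ye 2001 for this form). It governs the interior point method of Vavasis and Ye (1996). The third is the distance measure of Brunsch and Röglin (2013).

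**Theorem 5.4 (Column numbers).** *Suppose that the columns of $A$ are nonzero and pairwise non-parallel. Then:*

1. $\sum_k\|a_k\|^{-1}\le\sqrt{\pi/2}\;d/s_A$.
2. $N\le(\pi/2)^{1/3}\,d\,\bar\chi_A^{2/3}$. *For all $d\ge2$ and $\chi\ge1$, some such matrix has $\bar\chi_A\le\chi$ and $N\ge\frac49d\chi^{2/3}$.*
3. $N\le\sqrt{\pi/2}\;d^{3/2}/\delta_A$. *For every $d\ge 2$, some such matrix has $N\ge d^{3/2}/(\sqrt2\,\delta_A)$.*

## 6 Example study

We evaluate (3) exactly for the features
$$L_q=\{v_t=(t/q,\,1-t/q):t=0,\dots,q\}\subset\Delta_2,$$
where $q\ge1$ is an integer.

The positive and negative quadrants are chambers, with $u_C=\pm(1,1)$. Together they have probability $1/2$, and on them $\langle u(x),\operatorname{sgn}x\rangle=2$.

Every other chamber lies between $v_t^\perp$ and $v_{t+1}^\perp$ for some $t$, and has $u_C=\pm(2q-2t-1,\,-2t-1)$. On these chambers $\langle u(x),\operatorname{sgn}x\rangle=2q$.

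The right side of (3) is therefore $\frac12\cdot2+\frac12\cdot2q=q+1=|L_q|$. Inequality (3) is an equality for every $q$.

## 7 Conclusion

A $c$-conditioned simplex feature map has at most $d/\sqrt c$ values. For constant $c$, the model is thus a table with $O(d)$ entries. Guarantees that benefit from rich features need hypotheses on how features are sampled, because a large feature set always contains a badly conditioned basis.

Three quantitative questions remain open. We have no upper bound matching Theorem 4.5. The best constant in Theorem 5.4(2) lies between $1.07$ and $1.17$. Finally, we have shown that Theorem 5.4(3) is tight at only one value of $\delta_A$ for each $d$.

## Appendix A. Discussion of the bounds

The circuit imbalance $\kappa_A$ is the largest absolute entry of any matrix $B^{-1}A$. It is at most $1/\sqrt c$ for a $c$-conditioned set, at most $\bar\chi_A$ in general, and at most $1/\delta_A$ for unit columns. These inequalities give the second column below.

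| Measure | From Dadush et al. (2025) | This paper | Construction |
|---|---|---|---|
| $c$ (simplex) | $\pi d^4/\sqrt c$ | $d/\sqrt c$ | $d/(5\sqrt c)$, for all $d,c$ |
| $\bar\chi$ | $\pi d^4\bar\chi$ | $1.17\,d\bar\chi^{2/3}$ | $\frac49d\bar\chi^{2/3}$, for all $d,\bar\chi$ |
| $\delta$ | $\pi d^4/\delta$ | $1.26\,d^{3/2}/\delta$ | $0.70\,d^{3/2}/\delta$, for one $\delta$ per $d$ |

Better bounds in terms of $\kappa$ cannot yield the third column. The oriented incidence vectors of the complete graph on $d+1$ vertices have $\kappa=1$ and $N=\binom{d+1}2$, so every such bound is at least quadratic in $d$. Unit vectors on $N$ equally spaced lines in the plane have $\kappa\le1/\sin(\pi/N)\le N/2$, so every such bound is at least linear in $\kappa$.

## Appendix B. Proofs of the main theorems

### B.1 Proof of Theorem 4.5

Apply Proposition 4.4 to a spanning subset of $\Phi$ of size $N$. This gives a basis $B=(b_1,\dots,b_d)$ and a vector $u$ with $\|u\|_\infty\ge N/d$. Choose $j^*$ with $|u_{j^*}|=\|u\|_\infty$, and set $w=u/u_{j^*}$. Then

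$$w_{j^*}=1=\|w\|_\infty,\qquad|\langle b_a,w\rangle|\le d/N\quad(a\in[d]).$$

Let $\gamma=\max_ab_{a,j^*}$. Since $B$ is invertible, $\gamma>0$, and hence $\gamma\ge\eta$. Put $\epsilon=\frac1{13}\min\{1,N/(d\sqrt K)\}$.

**The games.** There are two states, the initial state $s_0$ and the fail state $s_f$. The actions are $0,1,\dots,d$. The features in $\Delta_{d+2}$ are

$$\phi(s_0,a)=(b_a,0,0)\ \ (a\in[d]),\qquad\phi(s_0,0)=e_{d+1},\qquad\phi(s_f,\cdot)=e_{d+2}.$$

At both steps the reward is $1-\phi_{d+2}$, which equals $1$ at $s_0$ and $0$ at $s_f$. Every $\mu_{2,j}$ is the point mass at $s_f$. In game $\theta\in\{\pm1\}$, the measure $\mu_{1,j}$ puts mass $p_j$ on $s_0$, where

$$p_j=\tfrac14+\tfrac12\mathbf 1\{j=j^*\}+\theta\epsilon w_j\ \ (j\in[d]),\qquad p_{d+1}=\tfrac12+\tfrac\gamma4,\qquad p_{d+2}=0.$$

**Robust values.** For every policy, $V_2$ is the indicator of $s_0$. The worst-case value of factor $j$ is therefore $(p_j-\frac12)_+$. Among $j\in[d]$, this is positive only for $j=j^*$. Thus

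$$Q_1(s_0,0)=1+\gamma/4,\qquad Q_1(s_0,a)=1+b_{a,j^*}(1/4+\theta\epsilon)\quad(a\in[d]).$$

If $\theta=1$, action $0$ loses $\gamma\epsilon$. If $\theta=-1$, every other action loses at least $\gamma\epsilon$.

**Information.** Only first-step transitions under actions $a\in[d]$ depend on $\theta$. Each is a Bernoulli variable. Its two possible means $m,m'$ lie in $[1/6,5/6]$ and differ by at most $2\epsilon d/N$. Hence its relative entropy is at most

$$\frac{(m-m')^2}{m'(1-m')}\le\frac{36}5\cdot\frac4{169K}<\frac1{4K}.$$

The learner sees at most $2K$ such transitions. By the chain rule, the two laws of the whole interaction have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $T=\sum_k\pi_1^k(0\mid s_0)\in[0,K]$. The two expected regrets sum to at least

$$\gamma\epsilon\,(\mathbb E_{+}T+K-\mathbb E_{-}T)\ge\gamma\epsilon K/2.$$

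One of them is therefore at least $\eta\epsilon K/4$, which is the stated bound. ∎

### B.2 Proof of Theorem 5.1

**Part 1.** It suffices to treat finite nonempty $F$, since a uniform bound on finite subsets makes $\Phi$ finite. Let $F$ have span $W$ and rank $r$, and apply Section 4.1 to $F$.

Each $B_C$ extends to a basis $B\subseteq\Phi$. Since $B$ is square, $BB^\top\succeq cI$ implies $B^\top B\succeq cI$. The principal submatrix $B_C^\top B_C$ satisfies the same bound, so (2) gives $\|u_C\|\le\sqrt{r/c}$.

Let $\Pi$ be the orthogonal projection onto $W$. The coordinates of $\operatorname{sgn}X$ are independent uniform signs, so $\mathbb E\|\Pi\operatorname{sgn}X\|^2=\operatorname{tr}\Pi=r$. By (3) and Cauchy–Schwarz,

$$|F|\le\mathbb E\langle u(X),\Pi\operatorname{sgn}X\rangle\le\sqrt{r/c}\cdot\sqrt r=r/\sqrt c.$$

**Part 2.** Suppose that $|\Phi|=d/\sqrt c$, and take $F=\Phi$. Almost surely $\|u(X)\|\le\sqrt{d/c}$ and $\|\operatorname{sgn}X\|=\sqrt d$. Equality in the last display then forces $u(X)=\operatorname{sgn}(X)/\sqrt c$ almost surely.

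The open positive orthant lies in a single chamber $C$, whose signs are all positive. Hence $u_C=\mathbf 1/\sqrt c$. Any tight constraint now reads $1=\langle v,\mathbf 1\rangle/\sqrt c=1/\sqrt c$, so $c=1$ and $|\Phi|=d$. Taking traces in Definition 3.1 gives $\sum_{v\in\Phi}\|v\|^2\ge d$, so every $v\in\Phi$ is a vertex of $\Delta_d$. The converse is immediate.

**Part 3.** Combine Part 1 with Lemma D.1. ∎

### B.3 Proof of Theorem 5.2

For $c>1/2$, the one-hot features suffice. Otherwise let $q=\lfloor(2c)^{-1/2}\rfloor\ge1$. Place a copy of the set $L_q$ from Section 6 on each of $\lfloor d/2\rfloor$ disjoint pairs of coordinates. If $d$ is odd, add the one-hot vector on the remaining coordinate.

Every basis contains exactly two vectors from each copy, so its Gram matrix is block diagonal. Each $2\times2$ block has determinant at least $q^{-2}$ and trace at most $2$. Its smallest eigenvalue is thus at least $1/(2q^2)\ge c$. The number of features is at least

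$$\lfloor d/2\rfloor(q+1)\ge\frac d{3\sqrt{2c}}\ge\frac d{5\sqrt c}.\qquad∎$$

### B.4 Proof of Proposition 5.3

Draw one more sample $\phi^{d+1}$, and choose a unit vector $z\in\mathbb R^{d+1}$ with $\sum_kz_k\phi^k=0$. Let $\lambda_k$ be the smallest eigenvalue of $\sum_{l\ne k}\phi^l(\phi^l)^\top$. It is also the smallest eigenvalue of the matrix of inner products of these $d$ vectors, so

$$\lambda_k(1-z_k^2)\le\Big\|\sum_{l\ne k}z_l\phi^l\Big\|^2=z_k^2\|\phi^k\|^2\le z_k^2 .$$

Taking traces gives $\lambda_k\le1$, and hence $\lambda_k\le2z_k^2$. Therefore $\sum_k\lambda_k\le2$. The $d+1$ variables $\lambda_k$ have the same law, which proves the claim. ∎

### B.5 Proof of Theorem 5.4

**Upper bounds.** Apply Lemma 4.2 to the columns of $A$ with the Gaussian density. Here $f_k(0)=1/(\sqrt{2\pi}\|a_k\|)$, $\nabla\psi(x)=x$, and $\mathbb E\|X\|\le\sqrt d$. Hence

$$\sum_k\|a_k\|^{-1}\le\sqrt{\pi/2}\,\sqrt d\,\max_C\|u_C\|.\tag{4}$$

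Part 1 follows from (2) and (4).

For Part 2, replace $A$ by $(AA^\top)^{-1/2}A$. This preserves $\bar\chi_A$ and keeps the columns non-parallel. Now $AA^\top=I$, so $\|B^{-1}A\|=\|B^{-1}\|$ and $\bar\chi_A=1/s_A$. Also $\sum_k\|a_k\|^2=d$. Convexity of $t\mapsto t^{-1/2}$ and Part 1 give

$$N\,(d/N)^{-1/2}\le\sum_k\|a_k\|^{-1}\le\sqrt{\pi/2}\;d\,\bar\chi_A .$$

Thus $(N/d)^{3/2}\le\sqrt{\pi/2}\,\bar\chi_A$, as required.

For Part 3, scale the columns to unit length, which preserves $\delta_A$. The row of $B_C^{-1}$ indexed by $b$ has norm $1/\operatorname{dist}(b,\operatorname{span}(B_C\setminus b))\le1/\delta_A$. The vector $u_C$ is a signed sum of these $d$ rows, so $\|u_C\|\le d/\delta_A$. Now apply (4).

**Construction for Part 2.** For $q\ge2$, let $A_q$ have the columns $(\cos(\pi t/q),\sin(\pi t/q))$, $0\le t<q$. Then $A_qA_q^\top=(q/2)I$ and $s_{A_q}^2=1-\cos(\pi/q)$. Concavity of the sine on $[0,\pi/4]$ gives $\sin(\pi/(2q))\ge\sqrt2/q$, so

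$$\bar\chi_{A_q}=\frac{\sqrt q}{2\sin(\pi/(2q))}\le(q/2)^{3/2}.$$

Take $q=\lfloor2\chi^{2/3}\rfloor\ge\frac43\chi^{2/3}$. Form the block diagonal matrix with $\lfloor d/2\rfloor$ copies of $A_q$, adding a block $(1)$ if $d$ is odd. Its value of $\bar\chi$ is the maximum over the blocks, which is at most $\chi$. It has at least $(d/3)q\ge\frac49d\chi^{2/3}$ columns.

For even $d$, the ratio $N/(d\bar\chi^{2/3})$ tends to $\pi^{2/3}/2>1.07$ as $q\to\infty$. This gives the lower constant quoted in Section 7.

**Construction for Part 3.** Take the $\binom{d+1}2$ unit vectors $(e_i-e_j)/\sqrt2$, $i<j$, in the $d$-dimensional space $\mathbf 1^\perp\subset\mathbb R^{d+1}$. Their bases correspond to spanning trees of the complete graph.

Removing an edge from a tree leaves two components $S$ and $S^c$. Within $\mathbf 1^\perp$, the span of the remaining edges has normal vector $y=\mathbf 1_S-\frac{|S|}{d+1}\mathbf 1$, and
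$$\|y\|^2=\frac{|S||S^c|}{d+1}\le\frac{d+1}4.$$
The removed edge is at distance $1/(\sqrt2\|y\|)$ from that span. Thus $\delta_A\ge\sqrt{2/(d+1)}$, and $N\delta_A\ge d^{3/2}/\sqrt2$. ∎

## Appendix C. Proofs of the technical lemmas

### C.1 Proof of Lemma 4.1

Consider the polyhedron $\{u\in W:\xi_k^C\langle v_k,u\rangle\ge1\text{ for all }k\}$. It is nonempty, since we can project any point of $C$ onto $W$ and scale it up. It contains no line, because the $v_k$ span $W$. It therefore has a vertex $u_C$, at which $r$ linearly independent constraints are tight. ∎

### C.2 Proof of Lemma 4.2

Fix a chamber $C$. The vector field $p\,u_C$ is Lipschitz, and its divergence is $-\langle u_C,\nabla\psi\rangle p$ almost everywhere. On a facet of $C$ contained in $v_k^\perp$, the inward unit normal is $\xi_k^Cv_k/\|v_k\|$. Each facet lies in exactly one of the hyperplanes, because the $v_k$ are pairwise non-parallel.

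Apply the divergence theorem on $C\cap[-R,R]^d$ and let $R\to\infty$. The contribution from the boundary of the cube vanishes by the exponential decay of $p$. Writing $dS$ for $(d-1)$-dimensional area, we obtain

$$\int_C\langle u_C,\nabla\psi\rangle p\,dx=\sum_k\frac{\xi_k^C\langle v_k,u_C\rangle}{\|v_k\|}\int_{\overline C\cap v_k^\perp}p\,dS\ \ge\ \sum_k\frac1{\|v_k\|}\int_{\overline C\cap v_k^\perp}p\,dS .$$

Hyperplanes that carry no facet of $C$ contribute zero to these sums.

Almost every point of $v_k^\perp$ lies on no other hyperplane, and so belongs to the closures of exactly two chambers. Summing over $C$ gives

$$\mathbb E\langle u(X),\nabla\psi(X)\rangle\ge2\sum_k\frac1{\|v_k\|}\int_{v_k^\perp}p\,dS=2\sum_kf_k(0).\qquad∎$$

### C.3 Proof of Lemma 4.3

For $b>0$, let $\ell_b(t)=e^{-|t|/b}/(2b)$, which is the density of $bX_1$. Let $g$ be a positive, even, log-concave density, and set $a=1/(2g(0))$. We claim that

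$$(g*\ell_b)(0)\ge\frac1{2(a+b)}.\tag{5}$$

On $[0,\infty)$, the function $\log(g/\ell_a)$ is concave and vanishes at $0$, and both densities have mass $1/2$. So there is a finite $t_0$ such that $g\ge\ell_a$ on $[0,t_0]$ and $g\le\ell_a$ on $[t_0,\infty)$. Since $\ell_b$ is decreasing on $[0,\infty)$,

$$\int_0^\infty(g-\ell_a)\,\ell_b=\int_0^\infty(g-\ell_a)\big(\ell_b-\ell_b(t_0)\big)\ge0 .$$

By evenness, $(g*\ell_b)(0)\ge\int_{\mathbb R}\ell_a\ell_b=1/(2(a+b))$. This proves (5).

Now add the nonzero terms $v_jX_j$ one at a time. Each partial sum has a positive even density $g$, which is log-concave by Lemma D.2. For the first term, $1/(2g(0))$ equals its weight. By (5), each later term increases this quantity by at most its own weight. The final value is thus at most $\sum_jv_j=1$. ∎

## Appendix D. Auxiliary results

**Lemma D.1 (Rado–Horn theorem; Horn 1955).** *Let $k$ be a positive integer. A finite set of nonzero vectors is a union of $k$ linearly independent sets if and only if every subset $F$ satisfies $|F|\le k\operatorname{rank}(F)$.*

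**Lemma D.2 (Prékopa 1973).** *The convolution of two log-concave probability densities is log-concave.*
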